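\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{defi}{Definition}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[A rule of signs for bounded control rates]{A rule of signs for a stochastic control problem with bounded control rates in a time-dependent Brownian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Renaud and Simard showed that a delayed linear strategy maximizes dividends when the surplus is a Brownian motion with constant drift and the dividend rate is linearly bounded. We let the drift, the nondegenerate volatility, the discount rate and the (locally bounded) bound depend on time. For drifts that are affine in the surplus, we prove a rule of signs: the number of bands on which earnings are retained is at most the number of profitable periods ahead. For the linear bound and every bounded drift depending on time only, this count is best possible over time-dependent volatilities and constant discount rates. Delayed linear strategies are optimal for all of these if and only if no loss precedes a profit. The rule extends to Markov regimes visited in a fixed order.
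\end{abstract}

\maketitle

\section{Introduction and main result}

This paper deals with de Finetti's dividend problem when the payment rate is bounded by a function of the surplus and profitability changes over time. For constant coefficients and a linear bound, Renaud and Simard \cite{RS} proved that it is optimal either to pay at the maximal rate at all times, or to do so only above a fixed level. A firm whose drift changes sign, such as a start-up or a seasonal business, may need several levels. We show that their number and arrangement are governed by the signs of the future drift, much as the positive roots of a polynomial are governed by the signs of its coefficients.

\subsection{Model and problem formulation}

The data are a drift $\mu(t,x)$, a volatility $\sigma(t,x)$, a bound $F(t,x)\geq0$ and a discount rate $q(t)$, defined for $t,x\geq 0$. Set $a=\sigma^2/2$ and $\xi(t)=\exp(-\int_0^tq(s)\dd s)$. The following assumptions are in force throughout.
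\begin{itemize}
\item[(A1)] The data are Borel and bounded on bounded sets. The function $\sigma$ is positive and continuous, and on each bounded set it is Lipschitz in $x$, uniformly in $t$.
\item[(A2)] For some constants $C,r\geq0$,
$$
\mu(t,x)\leq C+rx,\qquad \sigma(t,x)\leq C(1+x),\qquad q(t)\geq r,\qquad \int_0^\infty \mathrm e^{rt}\xi(t)\dd t<\infty .
$$
\end{itemize}
A finite horizon $T$ corresponds to taking $F(t,\cdot)=0$ for $t\geq T$.

\begin{defi}[Admissible strategies]
An admissible strategy $\pi$ from $(t,x)$ consists of a Brownian motion $B$, a progressive process $\ell$ and a continuous adapted process $U$, on some filtered probability space, such that $U_t=x$ and
$$
\dd U_s=\big(\mu(s,U_s)-\ell_s\big)\dd s+\sigma(s,U_s)\dd B_s,\qquad 0\leq\ell_s\leq F(s,U_s),
$$
up to the ruin time $\tau=\inf\{s\geq t\colon U_s=0\}$.
\end{defi}

The performance of $\pi$ and the value function, both discounted to time $0$, are
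$$
v_\pi(t,x)=\e\left[\int_t^\tau\xi(s)\ell_s\dd s\right],\qquad V(t,x)=\sup_\pi v_\pi(t,x).
$$

Each Borel function $g$ with $0\leq g\leq F$ defines an admissible feedback strategy $\ell_s=g(s,U_s)$; see Appendix~\ref{app:sde}. For a Borel function $b$ with values in $[0,\infty]$, the \emph{delayed strategy} at level $b$ is given by $g(s,x)=F(s,x)\ind_{\{x\geq b(s)\}}$. For $b\equiv0$ it always pays at the maximal rate, and we denote its performance by $v_0$. When $F(t,x)=Kx$ we speak, as in \cite{RS}, of delayed linear strategies and of the linear strategy.

\subsection{Main result}

We will see that $V_x$ exists and is continuous on $[0,\infty)^2$. Define the \emph{retention set}
$$
\cR_t=\{x>0\colon V_x(t,x)>\xi(t)\},
$$
and call its connected components \emph{bands}.

Put $m(t)=\mu(t,0)$ and $A(t)=\int_0^tm(s)\dd s$. A time $s>0$ is a \emph{profit time} if $A'(s)=m(s)>0$, and a \emph{loss time} if $A'(s)=m(s)<0$. The requirement $A'(s)=m(s)$ only removes a null set. The \emph{number of profitable periods} $N(I)$ in an interval $I$ is the supremum of the $n$ such that $I$ contains $n$ profit times with a loss time between any two of them.

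\begin{theorem}\label{T:main}
Under (A1)--(A2), the feedback strategy $\ell_s=F(s,U_s)\ind_{\{U_s\notin\cR_s\}}$ is optimal from every initial point. Moreover, the following hold for each $t\geq0$.
\begin{itemize}
\item[(i)] Suppose $\mu(s,x)-q(s)x$ is nonincreasing in $x$ for all $s$. Then $\cR_s=\emptyset$ for all $s\geq t$ if and only if
\begin{equation}\label{eq:criterion}
\limsup_{x\downarrow0}v_0(s,x)/x\leq\xi(s)\quad\text{for all }s\geq t .
\end{equation}
\item[(ii)] Suppose $\mu(s,x)-q(s)x$ is nonincreasing and concave in $x$, and $m(s)\geq0$, for all $s$. Then $\cR_t=(0,b(t))$ for some $b(t)\in[0,\infty]$, so a delayed strategy is optimal.
\item[(iii)] \emph{(Rule of signs.)} Suppose $\mu(s,x)=m(s)+k(s)x$, with $m$ of arbitrary sign. Let $0<x_1<\dots<x_n$ lie alternately inside and outside $\cR_t$, with $x_n\in\cR_t$. Then there are times $t<s_1<\dots<s_n$ with the following property. If $x_i\notin\cR_t$, then $s_i$ is a loss time. If $x_i\in\cR_t$, then $s_i$ is a profit time and
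\begin{equation}\label{eq:wall}
V_x(s_i,0)>\xi(t)\exp\Big(-\int_t^{s_i}k(u)\dd u\Big).
\end{equation}
In particular, $\cR_t$ has at most $N((t,\infty))$ bands.
\end{itemize}
\end{theorem}

For the linear bound, \eqref{eq:wall} confines the relevant times to an explicit window, and the rule has a converse. We need some notation from \cite{RS}. Given positive constants $\bar\mu,\sigma,q,K$, let $W$ solve $aW''+\bar\mu W'=qW$ with $W(0)=0$ and $W'(0)=1$. Let $H$ be a positive decreasing solution of $aH''+(\bar\mu-Kx)H'=qH$ vanishing at infinity, and put $\Delta=-H(0)/H'(0)$. If $\bar\mu K/q^2>\Delta$, let $b^\ast>0$ be the optimal level found in \cite{RS}. It is the root of
$$
(K+q)\frac{W(b)}{W'(b)}-K\Big(b+\frac{\bar\mu}{q}\Big)=q\frac{H(b)}{H'(b)}
$$
in the interval on which $W$ is concave.

\begin{theorem}\label{T:linear}
Let $F(t,x)=Kx$ with $K>0$, and let $\mu(t,x)=m(t)$ be bounded. In (i) and (ii), $\sigma$ and $q$ are positive constants and $\bar\mu>0$ is an upper bound for $m$.
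\begin{itemize}
\item[(i)] If $\bar\mu K/q^2\leq\Delta$, then the linear strategy is optimal.
\item[(ii)] If $\bar\mu K/q^2>\Delta$, set $\Theta=-q^{-1}\ln W'(b^\ast)$. Then $\cR_t$ has at most $N((t,t+\Theta))$ bands. If no loss time precedes a profit time within $(t,t+\Theta)$, then $\cR_t$ is of the form $(0,b(t))$.
\item[(iii)] Let each of $s_1<\dots<s_n$ be a profit time or a loss time. Then there are a bounded continuous volatility $\sigma(t)>0$, a constant $q>0$ and points $0<x_1<\dots<x_n$ such that $(V_x(0,x_i)-1)\,m(s_i)>0$ for all $i$.
\item[(iv)] Over the pairs $(\sigma(\cdot),q)$ allowed in (iii), the supremum of the number of bands of $\cR_0$ equals $N((0,\infty))$. Every such pair admits an optimal delayed linear strategy if and only if no loss time precedes a profit time.
\end{itemize}
\end{theorem}

Theorem~\ref{T:regimes} gives the rule of signs for regimes of exponential duration that follow one another in a fixed order, with constant drift and volatility in each regime.

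\subsection{Related literature}

The problem with a constant bound was solved in \cite{JS,AT}. The theorem of \cite{RS} was extended to nondecreasing concave bounds by Locas and Renaud \cite{LR}. Gu\'erin, Mata, Renaud and Roch \cite[Theorem~2.5]{GMRR} then treated such bounds for time-homogeneous diffusions with a concave drift satisfying $\mu(0)>0$ and $\mu'(0+)<q$. Theorem~\ref{T:main}(ii) contains their optimality statement and carries it to time-dependent data. The proofs in \cite{RS,LR,GMRR} compute the performance of each delayed strategy from ordinary differential equations, which is no longer possible here.

Finite horizons with constant coefficients are studied in \cite{GY} for bounded rates and in \cite{DE} for singular controls. Regime switching is studied in \cite{SC,JP}. It is known that a negative drift can make payments optimal close to ruin. For singular controls this appears in the two-regime example of \cite{JP}, and in the numerical and noise-free solutions of \cite{RRS}. Several bands can also result from coefficients that are discontinuous in the surplus \cite{TD}. To our knowledge, the rule of signs and its converse, which are the main contribution of this paper, are new.

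Two classical ideas are borrowed. Counting the oscillations of a solution of a parabolic equation by following its level sets to the boundary is in the tradition of Sturm; see Nickel \cite{Ni} and Matano \cite{Ma}. The three-point function used for Theorem~\ref{T:main}(ii) is a variant of Korevaar's concavity function \cite{Ko}. Lemma~\ref{L:linear} makes both applicable: after a sufficiently steep linear function is subtracted from the value, the bound enters the equation only as a drift, whose form is irrelevant.

Section~2 approximates $V$ by problems on rectangles, and Section~3 proves Theorem~\ref{T:main}. Section~4 proves Theorem~\ref{T:linear}. Examples and regime switching are discussed in Section~5. The appendices contain the standard facts on stochastic and partial differential equations that we use.

\section{Feedback strategies and the value function}

\subsection{Preliminaries on controlled diffusion processes}

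Apply It\^o's formula to $U$, $U^2$ and $\xi U$, and use (A2), localization and Gronwall's lemma. For every admissible strategy from $(t,x)$ and every $T\geq t$, this gives
\begin{gather}
\e[U_{T\wedge\tau}]\leq(x+CT)\mathrm e^{rT},\qquad
\p\Big(\sup_{s\leq T\wedge\tau}U_s\geq R\Big)\leq \frac{c_T(1+x^2)}{R^2},\label{eq:moments}\\
0\leq v_\pi(t,x)\leq\xi(t)x+C\int_t^\infty\xi(s)\dd s .\label{eq:growth}
\end{gather}

For a bounded rectangle $Q$, let $\cW(Q)$ be the space of functions $w$ with $w,w_t,w_x,w_{xx}\in L^4(Q)$. For such functions, $w$ and $w_x$ are H\"older continuous on $\overline Q$, with norms controlled by that of $\cW(Q)$ \cite[Lemma~II.3.3]{LSU}. It\^o's formula holds for $w\in\cW(Q)$, up to the exit time from $Q$, along any It\^o process with bounded drift and with bounded, uniformly positive volatility \cite[Section~2.10]{Kr}. Equations for these functions are understood almost everywhere.

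The following form of the maximum principle is the only one needed for Theorem~\ref{T:main}.

\begin{lemma}\label{L:move}
Let $Q=(t,t+h_0)\times(x-\delta,x+\delta)$ with $0<\delta<x$. Let $Z\in\cW(Q)$ solve $Z_t+aZ_{xx}+\beta Z_x+f=0$, where $\beta$ and $f$ are bounded and Borel. Let $\varphi$ be a bounded Borel function of time. Then, as $h\downarrow0$,
\begin{align*}
f\leq\varphi\text{ on }Q\quad&\Longrightarrow\quad\max_{|y-x|\leq\delta}Z(t+h,y)\geq Z(t,x)-\int_t^{t+h}\varphi(s)\dd s-O(h^2),\\
f\geq\varphi\text{ on }Q\quad&\Longrightarrow\quad\min_{|y-x|\leq\delta}Z(t+h,y)\leq Z(t,x)-\int_t^{t+h}\varphi(s)\dd s+O(h^2).
\end{align*}
\end{lemma}

\begin{proof}
Let $X$ be the diffusion with drift $\beta$ and volatility $\sigma$ started at $(t,x)$. Let $\rho$ be the minimum of $t+h$ and its exit time from $(x-\delta,x+\delta)$. Then
$$
Z(t,x)=\e\Big[Z(\rho,X_\rho)+\int_t^\rho f(s,X_s)\dd s\Big].
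$$
A fourth moment estimate gives $\p(\rho<t+h)=O(h^2)$. As $Z$, $f$ and $\varphi$ are bounded, both claims follow.
\end{proof}

\subsection{Value function and truncated problems}

The Hamilton--Jacobi--Bellman equation of the problem is
\begin{equation}\label{eq:HJB}
w_t+aw_{xx}+\mu w_x+F\,(\xi-w_x)^+=0 .
\end{equation}
Let $Q_{T,R}=(0,T)\times(0,R)$. By Appendix~\ref{app:pde}, \eqref{eq:HJB} has a solution $w^{T,R}\in\cW(Q_{T,R})$ that vanishes on the sides $x=0$, $x=R$ and $t=T$.

Given a strategy from $(t,x)\in[0,T)\times(0,R)$, let $\rho$ be the first time at which $(s,U_s)$ reaches one of these sides. For any solution $w\in\cW(Q_{T,R})$ of \eqref{eq:HJB}, It\^o's formula gives
\begin{equation}\label{eq:ito}
w(t,x)=\e\Big[\int_t^\rho\big(\xi(s)\ell_s+G^w_s\big)\dd s+w(\rho,U_\rho)\Big],
\qquad G^w_s=F(\xi-w_x)^+-\ell_s(\xi-w_x),
\end{equation}
where the functions in $G^w_s$ are evaluated at $(s,U_s)$. We have $G^w\geq0$, with equality for the feedback $F\ind_{\{w_x\leq\xi\}}$. Hence
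\begin{equation}\label{eq:rep}
w^{T,R}(t,x)=\sup_\pi\e\Big[\int_t^\rho\xi(s)\ell_s\dd s\Big].
\end{equation}
In particular, the solution with these boundary values is unique, also on any rectangle $(t,T)\times(0,R)$, and $0\leq w^{T,R}\leq V$.

\begin{proposition}\label{P:value}
The function $V$ belongs to $\cW(Q_{T,R})$ for all $T,R$, vanishes at $x=0$ and solves \eqref{eq:HJB}. As $T,R\to\infty$, we have $w^{T,R}\to V$ and $w^{T,R}_x\to V_x$ uniformly on bounded subsets of $[0,\infty)^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:rep} and monotone convergence, $w^{T,R}$ increases to $V$. The function $w=w^{T,R}$ solves the linear equation
$$
w_t+aw_{xx}+(\mu-g)w_x+\xi g=0,\qquad g=F\ind_{\{w_x\leq\xi\}} .
$$
On a fixed rectangle, the coefficients are bounded independently of $T,R$, and so is $w$, by \eqref{eq:growth}. By the local estimate in Appendix~\ref{app:pde}, the functions $w^{T,R}$ with $T,R$ large are bounded in $\cW(Q_{T',R'})$ for each $T',R'$. They therefore converge weakly in that space and, by the Arzel\`a--Ascoli theorem, uniformly together with their $x$-derivatives. This allows us to pass to the limit in \eqref{eq:HJB}.
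\end{proof}

\section{Verification lemma and proof of Theorem~\ref{T:main}}

\begin{lemma}\label{L:verif}
For every admissible strategy, $V(t,x)-v_\pi(t,x)=\e\big[\int_t^\tau G^V_s\dd s\big]$.
\end{lemma}

\begin{proof}
Use \eqref{eq:ito} with $w=V$. The term $V(\rho,U_\rho)$ vanishes at ruin. By \eqref{eq:moments} and \eqref{eq:growth}, exits through $x=R$ contribute $O(1/R)$ to its expectation, for fixed $T$. Exits at time $T$ contribute at most
$$
\xi(T)(x+CT)\mathrm e^{rT}+C\int_T^\infty\xi(s)\dd s .
$$
This tends to $0$ as $T\to\infty$, because $\mathrm e^{rt}\xi(t)$ is nonincreasing and integrable. Let $R\to\infty$ and then $T\to\infty$, using monotone convergence for the integral.
\end{proof}

The feedback strategy in Theorem~\ref{T:main} has $G^V=0$, so it is optimal. It remains to describe $\cR_t$. In the rest of this section, $w$ stands for $w^{T,R}$.

\begin{lemma}\label{L:linear}
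Let $\lambda$ be a Lipschitz function on $[t,T]$ with $\lambda\geq\xi$, and put $Z(s,x)=w(s,x)-\lambda(s)x$. There is a bounded Borel function $\beta$ such that, on $(t,T)\times(0,R)$,
$$
Z_t+aZ_{xx}+\beta Z_x+\lambda'(s)x+\lambda(s)\mu(s,x)=0 .
$$
\end{lemma}

\begin{proof}
Set $\gamma=F(\xi-w_x)/(\lambda-w_x)$ where $w_x<\xi$, and $\gamma=0$ elsewhere. Then $0\leq\gamma\leq F$ and $F(\xi-w_x)^+=-\gamma Z_x$. Substitute in \eqref{eq:HJB} and take $\beta=\mu-\gamma$.
\end{proof}

We will use the following elementary fact twice.
\begin{itemize}
\item[$(\ast)$] Let $D\geq0$ be continuous on $[t,T]$, with $D(T)=0$, and let $c\geq0$. If the lower right Dini derivative of $D$ is at least $-c$ wherever $D>0$, then $D(s)\leq c(T-s)$ on $[t,T]$.
\end{itemize}
Indeed, $u\mapsto D(u)+cu$ is nondecreasing between $s$ and the next zero of $D$.

\subsection{Proof of (i)}

If $\cR_s=\emptyset$ for all $s\geq t$, then $v_0(s,x)=V(s,x)\leq\xi(s)x$ for $s\geq t$, and \eqref{eq:criterion} holds.

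Conversely, assume \eqref{eq:criterion} and fix $T>t$ and $R$. Let $w^0\in\cW(Q_{T,R})$ solve
$$
w^0_t+aw^0_{xx}+(\mu-F)w^0_x+\xi F=0
$$
with the same boundary values as $w$. By It\^o's formula, $w^0$ is the performance of the maximal rate up to time $\rho$. Thus $0\leq w^0\leq v_0$, and $w^0_x(s,0)\leq\xi(s)$ for $s\in[t,T]$.

Fix $\varepsilon>0$. The function $Z=w^0-(\xi+\varepsilon)x$ solves the equation of Lemma~\ref{L:move} with
$$
\beta=\mu-F,\qquad f=\xi\,(\mu-qx)+\varepsilon(\mu-F).
$$
For $s\in[t,T]$, define
$$
D(s)=\max_{0\leq y_1\leq y_2\leq R}\big(Z(s,y_2)-Z(s,y_1)\big).
$$
This function is continuous and nonnegative, and $D(T)=0$.

Suppose $D(s)>0$, and let $y_1<y_2$ attain the maximum. We have $y_1>0$ because $Z_x(s,0)<0$. We have $y_2<R$ because $Z(s,\cdot)$ is minimal at $R$. Let $z=(y_1+y_2)/2$, $\varphi(u)=\xi(u)(\mu(u,z)-q(u)z)$ and $c=\sup_{Q_{T,R}}|\mu-F|$. By the monotonicity assumption, $f\geq\varphi-c\varepsilon$ to the left of $z$, and $f\leq\varphi+c\varepsilon$ to the right of $z$. Applying Lemma~\ref{L:move} at $y_1$ and at $y_2$ gives
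$$
D(s+h)\geq D(s)-2c\varepsilon h-O(h^2).
$$
By $(\ast)$, $D\leq2c\varepsilon T$.

Letting $\varepsilon\downarrow0$, we get $w^0_x\leq\xi$ on $[t,T]\times[0,R]$. So $w^0$ solves \eqref{eq:HJB} there and coincides with $w$. By Proposition~\ref{P:value}, $V_x(s,\cdot)\leq\xi(s)$ for all $s\geq t$. \qed

\subsection{Proof of (ii)}

Write $Z^\kappa(t,x)=w(t,x)-\kappa x$. For $t\in[0,T]$, define
$$
D(t)=\max\Big\{\min\big(Z^\kappa(t,y_1),Z^\kappa(t,y_3)\big)-Z^\kappa(t,y_2)\colon\ 0\leq y_1\leq y_2\leq y_3\leq R,\ \kappa\geq\xi(t)\Big\}.
$$
We may restrict $\kappa-\xi(t)$ to $[0,\sup|w_x|]$, since $Z^\kappa(t,\cdot)$ is decreasing for larger $\kappa$. Hence $D$ is continuous and nonnegative, and $D(T)=0$. We claim that $D\equiv0$.

Suppose $D(t)>0$, and let $\kappa,y_1,y_2,y_3$ attain the maximum. Then $y_1<y_2<y_3$, and $y_3<R$ as before. Let $p(s)$ be the right derivative of $\mu(s,\cdot)$ at $y_2$. The functions $\mu(s,\cdot)$, $s\leq T$, are concave and uniformly bounded on $[0,R]$, so they are uniformly Lipschitz near $y_2$. In particular $p$ is bounded. Also $p\leq q$, and therefore
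$$
\lambda(s):=\kappa\exp\Big(-\int_t^sp(u)\dd u\Big)\geq\xi(s),\qquad t\leq s\leq T.
$$
By Lemma~\ref{L:linear}, $Z=w-\lambda x$ solves the equation of Lemma~\ref{L:move} with $f(s,y)=\lambda(s)(\mu(s,y)-p(s)y)$.

Put $\varphi(s)=f(s,y_2)$. By concavity, $f\leq\varphi$ everywhere. In particular $\varphi(s)\geq f(s,0)=\lambda(s)m(s)\geq0$. Moreover, for small $\delta$ we have $f(s,y)\geq\varphi(s)-c\delta$ when $|y-y_2|\leq\delta$, with $c$ independent of $\delta$. For small $\delta$, Lemma~\ref{L:move} thus provides points $y_1'<y_2'<y_3'$ in $[0,R]$, depending on $h$, such that
\begin{align*}
Z(t+h,y_i')&\geq Z(t,y_i)-\int_t^{t+h}\varphi(s)\dd s-O(h^2),\qquad i=1,3,\\
Z(t+h,y_2')&\leq Z(t,y_2)-\int_t^{t+h}\varphi(s)\dd s+c\delta h+O(h^2).
\end{align*}
If $y_1=0$, we take $y_1'=0$ instead of using the lemma; the inequality then holds because $Z(\cdot,0)=0$ and $\varphi\geq0$. Since $\lambda(t+h)\geq\xi(t+h)$, it follows that
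$$
D(t+h)\geq D(t)-c\delta h-O(h^2).
$$
As $\delta$ is arbitrary, $(\ast)$ gives $D\equiv0$.

Now suppose that $0<x<x'$, with $x\notin\cR_t$ and $x'\in\cR_t$. Choose $\kappa$ with $\xi(t)<\kappa<V_x(t,x')$. For $T,R$ large, $w_x(t,x)<\kappa<w_x(t,x')$. The minimum of $Z^\kappa(t,\cdot)$ over $[x,x']$ is then strictly below its values at both endpoints, which contradicts $D(t)=0$. So the open set $\cR_t$ is of the form $(0,b(t))$. The function $b$ is lower semicontinuous, hence Borel. \qed

\subsection{Proof of (iii)}\label{S:rule}

Set $\epsilon_i=1$ if $x_i\in\cR_t$ and $\epsilon_i=-1$ otherwise.

\smallskip
\emph{Step 1: a solution of a homogeneous equation.} Choose $\kappa>\xi(t)$ so close to $\xi(t)$ that $\epsilon_i(V_x(t,x_i)-\kappa)>0$ for all $i$. The same inequalities hold for $w$ whenever $T$ and $R$ are large. By (A2), $k\leq r\leq q$, so $\lambda(s)=\kappa\exp(-\int_t^sk(u)\dd u)$ satisfies $\lambda\geq\xi$ on $[t,T]$. On the closed rectangle $S=[t,T]\times[0,R]$, define
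$$
Y(s,x)=w(s,x)-\lambda(s)x+\int_t^s\lambda(u)m(u)\dd u .
$$
Since $\lambda'x+\lambda\mu=\lambda m$, Lemma~\ref{L:linear} gives
\begin{equation}\label{eq:Y}
Y_t+aY_{xx}+\beta Y_x=0 .
\end{equation}
Fix a large $T$. We have $Y(t,y)\geq-\kappa y$, while $\max_sY(s,R)\to-\infty$ as $R\to\infty$. So we can fix a large $R>x_n+1$ such that
\begin{equation}\label{eq:top}
\max_{t\leq s\leq T}Y(s,R)<\min_{0\leq y\leq x_n+1}Y(t,y)-1 .
\end{equation}
Let $\Gamma$ be the boundary arc that runs from $(t,0)$ to $(T,0)$, then to $(T,R)$, and then to $(t,R)$. We order its points in this direction.

\smallskip
\emph{Step 2: high and low points.} For $1\leq i<n$, let $y_i$ maximize $\epsilon_iY(t,\cdot)$ on $[x_i,x_{i+1}]$. As $Y_x(t,x_i)$ has sign $\epsilon_i$ and these signs alternate, the maximum is strictly larger than the values at both endpoints. Take $y_0>0$ slightly below $x_1$ and $y_n$ slightly above $x_n$. Then $y_0<\dots<y_n$ and, for some $\eta\in(0,1/2)$,
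$$
\epsilon_i\big(Y(t,y_i)-Y(t,y_{i-1})\big)>4\eta,\qquad 1\leq i\leq n .
$$
Call the index $i$ \emph{high} if $n-i$ is even and \emph{low} otherwise. Thus $i-1$ is low exactly when $\epsilon_i=1$.

Put $\varepsilon=\eta/(T-t)$ and $Y^\pm(s,x)=Y(s,x)\pm\varepsilon(s-t)$. Let $O_i$ be the connected component containing $(t,y_i)$ of the following subset of $S$:
$$
\{Y^+>Y(t,y_i)-\eta\}\ \text{ if $i$ is high},\qquad \{Y^-<Y(t,y_i)+\eta\}\ \text{ if $i$ is low}.
$$
Each $O_i$ is open in $S$ and path-connected. We have $Y>Y(t,y_i)-2\eta$ on $O_i$ if $i$ is high, and $Y<Y(t,y_i)+2\eta$ on $O_i$ if $i$ is low. For two consecutive indices, the values of $Y$ on the high component therefore exceed those on the low one. In particular, $O_{i-1}\cap O_i=\emptyset$.

\smallskip
\emph{Step 3: the components reach $\Gamma$ in order.} If $i$ is high, let $P_i$ maximize $Y^+$ over $\overline{O_i}$. If $i$ is low, let $P_i$ minimize $Y^-$ over $\overline{O_i}$. The strict inequality defining $O_i$ holds at $P_i$. So $P_i\in O_i$, and $P_i$ is a local maximum of $Y^+$, or a local minimum of $Y^-$, relative to $S$.

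By \eqref{eq:Y} and Lemma~\ref{L:move} with $f=\varphi=0$, there is no such local extremum at a point $(s,x)$ with $t\leq s<T$ and $0<x<R$, because $\varepsilon h$ dominates $O(h^2)$. Hence $P_i\in\Gamma$.

Join $(t,y_i)$ to $P_i$ by a path in $O_i$. If $P_i$ preceded $P_{i-1}$ on $\Gamma$, the endpoints of two consecutive paths would interlace on the boundary of $S$. Two such paths in a closed rectangle must meet, whereas $O_{i-1}\cap O_i=\emptyset$. Therefore $P_0,\dots,P_n$ are strictly increasing along $\Gamma$.

The index $n$ is high, so \eqref{eq:top} shows that $P_n$ is not on the side $x=R$. If $P_{n-1}$ were on the side $s=T$, then $P_n$ would lie above it on that side. This is impossible, since $Y(T,\cdot)$ is decreasing and $Y(P_n)>Y(P_{n-1})$. Consequently
$$
P_{i-1}=(u_i,0)\quad\text{for }1\leq i\leq n,\qquad\text{with } t\leq u_1<\dots<u_n<T .
$$

\smallskip
\emph{Step 4: reading the signs.} Recall that $Y(s,0)=\int_t^s\lambda m$. If $\epsilon_i=1$, then $(u_i,0)$ is a local minimum of $Y^-$. If $\epsilon_i=-1$, it is a local maximum of $Y^+$. In both cases, for all small $h>0$,
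$$
\epsilon_i\int_{u_i}^{u_i+h}\lambda(u)m(u)\dd u\geq\varepsilon h .
$$
Thus every interval $(u_i,u_i+h)$ contains a profit time if $\epsilon_i=1$, and a loss time if $\epsilon_i=-1$.

When $\epsilon_i=1$, minimality also gives $Y_x(u_i,0)\geq0$. As $V\geq w$ and both vanish at $x=0$,
$$
V_x(u_i,0)\geq w_x(u_i,0)\geq\lambda(u_i)>\xi(t)\exp\Big(-\int_t^{u_i}k(u)\dd u\Big).
$$
Choose the profit or loss time $s_i>u_i$ close to $u_i$. Then $s_1<\dots<s_n$, and \eqref{eq:wall} holds by continuity.

Finally, $j$ distinct bands provide $2j-1$ points lying alternately inside and outside $\cR_t$, and so $N((t,\infty))\geq j$. \qed

\section{The linear bound and proof of Theorem~\ref{T:linear}}

\subsection{Proof of (i) and (ii)}

Let $\bar v$ be the value function at time $0$ for the constant drift $\bar\mu$. We use the following formulas from \cite[Theorem~1.1, Proposition~2.1 and Section~3]{RS}. If $\bar\mu K/q^2\leq\Delta$, then
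$$
\bar v(x)=\frac{K}{q+K}\Big[x+\frac{\bar\mu}{q}\Big(1-\frac{H(x)}{H(0)}\Big)\Big],
\qquad\text{so that}\qquad \bar v'(0)=\frac{K}{q+K}\Big(1+\frac{\bar\mu}{q\Delta}\Big)\leq1 .
$$
Otherwise, $\bar v'=W'/W'(b^\ast)$ on $[0,b^\ast]$ and $\bar v'=(K+qH'/H'(b^\ast))/(q+K)$ on $(b^\ast,\infty)$, so that $\bar v'(0)=\mathrm e^{q\Theta}$.

In both cases $\bar v'\geq0$, and $\mathrm e^{-qt}\bar v(x)$ solves \eqref{eq:HJB} with drift $\bar\mu$. It is therefore a nonnegative supersolution for the drift $m\leq\bar\mu$. It\^o's formula gives $V(s,x)\leq\mathrm e^{-qs}\bar v(x)$, and so $V_x(s,0)\leq\mathrm e^{-qs}\bar v'(0)$.

Inequality \eqref{eq:wall} now forces $\mathrm e^{q(s_n-t)}<\bar v'(0)$. In the first case this cannot happen, so $\cR_t$ is empty. In the second case, all the $s_i$ lie in $(t,t+\Theta)$, which gives the bound on the number of bands. The last claim of (ii) is the case $n=2$ of the rule. \qed

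\subsection{Proof of (iii) and (iv)}

The idea is to let the volatility grow so fast that the initial surplus essentially determines the ruin time, whatever the strategy. In this subsection, $C$ is a bound for $|m|$.

\begin{proposition}\label{P:sharp}
Let $0<u_1<\dots<u_J$, and let $\eta\in(0,1)$ be smaller than the gaps between these times. There are a bounded continuous $\sigma(t)>0$, a constant $q>0$ and points $0<y_1<\dots<y_J$ such that
$$
|V(0,y_j)-y_j-A(u_j)|\leq\big(2+4C+2Cu_J\big)\eta,\qquad 1\leq j\leq J .
$$
\end{proposition}

\begin{proof}
Put $T=u_J+\eta$ and $M_s=\int_0^s\sigma(u)\dd B_u$. Since $0\leq\ell\leq KU$, every strategy from $(0,y)$ satisfies, for $s\leq T\wedge\tau$,
\begin{equation}\label{eq:sandwich}
\mathrm e^{Ks}U_s\geq y-CT\mathrm e^{KT}+\int_0^s\mathrm e^{Ku}\dd M_u,\qquad U_s\leq y+CT+M_s .
\end{equation}

Start with $\sigma=1$ on $[0,u_1]$ and $y_0=0$. Suppose $\sigma$ has been defined on $[0,u_j]$. By the first inequality in \eqref{eq:sandwich}, we can choose $y_j>y_{j-1}$ such that $\p(\tau\leq u_j)\leq\eta$ for all strategies from $(0,y_j)$. If $j<J$, extend $\sigma$ to a positive continuous function on $[0,u_{j+1}]$, with $\int_0^{u_j+\eta}\sigma^2$ so large that
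$$
\p\Big(\min_{s\leq u_j+\eta}M_s>-y_j-CT\Big)\leq\eta .
$$
If $j=J$, first choose $q\in(0,1)$ such that
$$
q(T+1/K)(y_J+CT)+qCT^2\leq\eta .
$$
Then extend $\sigma$, keeping it constant after $T$, so that $\p(\min_{s\leq T}M_s>-y_J-CT)\leq q\eta$. By the second inequality in \eqref{eq:sandwich}, every strategy from $(0,y_j)$ now satisfies
\begin{equation}\label{eq:tau}
\p(u_j<\tau\leq u_j+\eta)\geq1-2\eta,\qquad \p(\tau>T)\leq q\eta .
\end{equation}

For such a strategy, It\^o's formula gives
$$
\e\int_0^{\tau\wedge T}\mathrm e^{-qs}\ell_s\dd s+\mathrm e^{-qT}\e[U_{\tau\wedge T}]
=y_j+\e\int_0^{\tau\wedge T}\mathrm e^{-qs}\big(m(s)-qU_s\big)\dd s .
$$
We have $\e[U_{s\wedge\tau}]\leq y_J+CT$ for $s\leq T$. By the choice of $q$, the right side is thus within $\eta$ of $y_j+\e[A(\tau\wedge T)]$. By \eqref{eq:tau}, $\e[A(\tau\wedge T)]$ is within $(C+2CT)\eta$ of $A(u_j)$.

It remains to account for payments after $T$. On $\{\tau>T\}$, let $\Pi$ be their conditional expected value at time $T$, discounted to that time. For every strategy, $\Pi\leq U_T+C/q$, as in \eqref{eq:growth}. For the linear strategy, the above identity on $[T,\infty)$ gives $\Pi\geq U_T-C/q-(q/K)\Pi$, and hence $\Pi\geq U_T-qU_T/K-C/q$. Therefore
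$$
\e[\Pi\,;\tau>T]-\e[U_{\tau\wedge T}]
$$
is at most $C\eta$ for every strategy, and at least $-(1+C)\eta$ for the linear one. Adding the errors and using $T\leq u_J+1$ completes the proof.
\end{proof}

To prove (iii), choose $\delta>0$ smaller than the gaps between the $s_i$, and such that $A(s_i+\delta)-A(s_i)$ has the sign of $m(s_i)$ for each $i$. Apply Proposition~\ref{P:sharp} to the $2n$ times $s_i,s_i+\delta$. For small $\eta$, the increment of $V(0,y)-y$ over $[y_{2i-1},y_{2i}]$ has the sign of $m(s_i)$. The mean value theorem provides $x_i$.

The first claim of (iv) follows from (iii) and Theorem~\ref{T:main}(iii). If no loss time precedes a profit time, the rule with $n=2$ gives $\cR_t=(0,b(t))$ for all $t$, so a delayed linear strategy is optimal.

Conversely, suppose a loss time precedes a profit time. By (iii), for a suitable pair $(\sigma(\cdot),q)$ there are $x_1<x_2$ with $V_x(0,x_1)<1<V_x(0,x_2)$. By continuity, there are $\delta>0$ and disjoint open intervals $I_1\ni x_1$ and $I_2\ni x_2$ such that $V_x<\xi$ on $[0,\delta]\times I_1$ and $V_x>\xi$ on $[0,\delta]\times I_2$. At each time $s\leq\delta$, a delayed linear strategy either pays nothing on $I_1$ or pays at the maximal rate on $I_2$. Thus $G^V>0$ on a set of points $(s,x)$ of positive Lebesgue measure. By Girsanov's theorem, the law of $U_s$ on $\{s<\tau\}$ is equivalent to Lebesgue measure on $(0,\infty)$ for $s>0$. By Lemma~\ref{L:verif}, the strategy is not optimal from any $(0,x)$ with $x>0$. \qed

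\section{Discussion and regimes of random duration}

\subsection{Examples}

If the data do not depend on time, then $V(t,x)=\mathrm e^{-qt}V(0,x)$, so the level in Theorem~\ref{T:main}(ii) is constant. It is finite, since otherwise the optimal strategy would pay nothing while $V_x>\xi$. In the model of \cite{RS}, the linear strategy has slope $\frac{K}{q+K}(1+\frac{\mu}{q\Delta})$ at the origin, so \eqref{eq:criterion} reads $\mu K/q^2\leq\Delta$. This recovers their dichotomy.

Keep constant coefficients with $\mu>0$, and stop payments at a horizon $T$. A delayed linear strategy with a time-dependent level $b(t)$ is optimal. Since $\mathrm e^{qs}v_0(s,x)$ is nonincreasing in $s$ and $V\geq v_0$, Theorem~\ref{T:main}(i) shows that $b(t)=0$ if and only if $\limsup_{x\downarrow0}v_0(t,x)/x\leq\mathrm e^{-qt}$.

For a start-up, whose drift $m(t)$ is first negative and then nonnegative, there is at most one band at each time, whatever the volatility and the bound. For a seasonal drift of period $P$, with one profitable season per period, Theorem~\ref{T:linear}(ii) gives at most $\lceil\Theta/P\rceil+1$ bands. We do not claim that $\Theta$ is the shortest possible window.

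\subsection{Regimes visited in a fixed order}

Let an observed Markov chain, independent of $B$, jump from $j$ to $j+1$ at rate $\nu_j>0$, for $j=0,1,\dots$. In regime $j$, the drift is a constant $\mu_j$, the volatility is a constant $\sigma_j>0$, and the bound is a locally bounded Borel function $F_j\geq0$. Assume that $|\mu_j|,\sigma_j,\nu_j\leq C$ and that $q>0$ is constant. Periodic sequences describe cyclic chains, among them every irreducible two-state chain. Let $V_j$ be the value function when starting in regime $j$.

\begin{theorem}\label{T:regimes}
Each $V_j$ is continuously differentiable on $[0,\infty)$. It is optimal, in regime $j$, to pay nothing on $\cR^j=\{x>0\colon V_j'(x)>1\}$ and to pay at rate $F_j$ elsewhere.

Let $0<x_1<\dots<x_n$ lie alternately inside and outside $\cR^0$, with $x_n\in\cR^0$. Then there are integers $0\leq j_1<\dots<j_n$ such that $\mu_{j_i}<0$ if $x_i\notin\cR^0$, while
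$$
\mu_{j_i}>0\quad\text{and}\quad V_{j_i}'(0)>\prod_{l<j_i}(1+q/\nu_l)\qquad\text{if }x_i\in\cR^0 .
$$
In particular, if all $\mu_j\geq0$, a delayed strategy with one level per regime is optimal. For a cyclic chain with drifts of any sign, each regime has finitely many bands.
\end{theorem}

\begin{proof}
We truncate at the $J$-th jump instead of at time $T$. Set $w_J=0$ and, for $j=J-1,\dots,0$, let $w_j$ solve
$$
\tfrac12\sigma_j^2w_j''+\mu_jw_j'+F_j(1-w_j')^+-(q+\nu_j)w_j+\nu_jw_{j+1}=0,\qquad w_j(0)=w_j(R)=0 ;
$$
see Appendix~\ref{app:pde}. It\^o's formula, including the compensated jumps of the chain, gives the analogues of \eqref{eq:ito} and \eqref{eq:rep}. Thus $w_j$ increases to $V_j\leq x+C/q$ as $J,R\to\infty$. On each bounded interval the equation gives $|w_j''|\leq c(1+|w_j'|)$, with $c$ independent of $J,R$. As $w_j$ is uniformly bounded there, so are $w_j'$ and $w_j''$. Hence $w_j'\to V_j'$ locally uniformly, and the $V_j$ solve the same equations. The proof of Lemma~\ref{L:verif} applies, with one additional exit at the $J$-th jump. For fixed $T$ and $R$, its contribution vanishes as $J\to\infty$, because the rates are bounded. This proves optimality.

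Define $\epsilon_i$ as in Section~\ref{S:rule}. Choose $\lambda_0>1$ such that $\epsilon_i(V_0'(x_i)-\lambda_0)>0$ for all $i$; the same holds for $w_0$ when $J,R$ are large. Set
$$
\lambda_{j+1}=\lambda_j(1+q/\nu_j),\qquad A_j=\sum_{l<j}\frac{\mu_l}{q+\nu_l},\qquad Y_j(x)=\frac{w_j(x)}{\lambda_j}-x+A_j .
$$
As $\lambda_j>1$, the substitution in Lemma~\ref{L:linear} gives bounded functions $\beta_j$ such that
\begin{equation}\label{eq:Yj}
\tfrac12\sigma_j^2Y_j''+\beta_jY_j'+(q+\nu_j)(Y_{j+1}-Y_j)=0 .
\end{equation}
Define $Y$ on $S=[0,J]\times[0,R]$ by $Y(j,\cdot)=Y_j$ and linear interpolation in the first variable. Then $Y(J,\cdot)$ is decreasing, and \eqref{eq:top} holds for large $R$, with $t=0$ and $T=J$. Construct $Y^\pm$, $O_i$ and $P_i$ as in Steps 2 and 3 of Section~\ref{S:rule}.

If $P_i=(s,x)$ with $s$ not an integer, then the affine function $Y^\pm(\cdot,x)$ is constant on $[\lfloor s\rfloor,\lceil s\rceil]$. So we may take $P_i=(j,x)$ with $j$ an integer. Suppose that $i$ is high, $j<J$ and $0<x<R$. Local maximality gives $Y_{j+1}(x)-Y_j(x)\leq-\varepsilon$. By \eqref{eq:Yj}, the function $Y_j'\exp(2\sigma_j^{-2}\int\beta_j)$ is then strictly increasing near $x$, which is impossible at a local maximum of $Y_j$. The low case is symmetric. Hence $P_i\in\Gamma$.

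The rest of Step 3 gives $P_{i-1}=(j_i,0)$ with $j_1<\dots<j_n<J$. As in Step 4, $\epsilon_i(A_{j_i+1}-A_{j_i})\geq\varepsilon$, and $V_{j_i}'(0)\geq w_{j_i}'(0)\geq\lambda_{j_i}$ when $\epsilon_i=1$. This is the stated rule. After relabelling, it applies to any initial regime. For a cyclic chain, $V_j'(0)$ takes finitely many values while the product tends to infinity, so $n$ is bounded.
\end{proof}

\appendix

\section{Existence of the controlled processes}\label{app:sde}

By \cite{Zv}, a one-dimensional stochastic differential equation has a unique strong solution if its drift is bounded and Borel, and its volatility is bounded, bounded away from zero and uniformly Lipschitz in space. Let $g$ be Borel with $0\leq g\leq F$. By (A1), the restrictions of $\mu-g$ and $\sigma$ to $[0,T]\times[0,R]$ have extensions of this kind. The resulting solutions are consistent up to their exit times from these rectangles. The second estimate in \eqref{eq:moments} holds for the stopped solutions and excludes explosion. So the feedback strategy is well defined up to ruin. In the model with regimes, we concatenate these solutions at the jumps of the chain.

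\section{Differential equations and analytical properties}\label{app:pde}

Consider the equation $w_t+aw_{xx}+\beta w_x+f=0$, with $a$ positive and continuous, and with $\beta,f$ bounded and Borel. After time reversal, \cite[Chapter~IV, Sections~9 and~10]{LSU} gives the following two facts.
\begin{itemize}
\item[(a)] There is a unique solution $w\in\cW(Q_{T,R})$ vanishing on $x=0$, $x=R$ and $t=T$, and $\|w\|_{\cW(Q_{T,R})}\leq c(\|f\|_\infty+\|w\|_\infty)$.
\item[(b)] The same estimate holds for any solution in $\cW(Q_{T+1,R+1})$ vanishing on $x=0$, with the supremum norms taken over $Q_{T+1,R+1}$.
\end{itemize}
The constant depends only on $T$, $R$, $a$ and a bound for $|\beta|$, since the first-order term is absorbed by interpolation. In (a), It\^o's formula also gives $\|w\|_\infty\leq T\|f\|_\infty$.

To solve \eqref{eq:HJB}, let $E$ be the Banach space of functions $u$ such that $u$ and $u_x$ are continuous on $\overline{Q_{T,R}}$. For $u\in E$, let $\Phi(u)$ be the solution in (a) with $\beta=\mu$ and $f=F(\xi-u_x)^+$. The map $\Phi\colon E\to E$ is continuous. It is compact, since $\cW(Q_{T,R})$ embeds compactly in $E$. If $w=\theta\Phi(w)$ with $\theta\in[0,1]$, then $w$ is the solution in (a) with
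$$
\beta=\mu-\theta g,\qquad f=\theta\xi g,\qquad g=F\ind_{\{w_x\leq\xi\}} .
$$
These functions $w$ therefore form a bounded subset of $E$. By Schaefer's theorem $\Phi$ has a fixed point, which is $w^{T,R}$.

The boundary value problems in the proof of Theorem~\ref{T:regimes} are solved by the same argument in $E=C^1[0,R]$. Fact (a) is replaced by its one-dimensional counterpart: for bounded $\beta$ and $f$, the equation $\frac12\sigma_j^2w''+\beta w'-(q+\nu_j)w+f=0$ has a unique solution with $w(0)=w(R)=0$ and $w'$ Lipschitz, and $\|w''\|_\infty\leq c\|f\|_\infty$, where $c$ depends on $\beta$ only through a bound for $|\beta|$.

\end{document}
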